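# The Number of Index Points in a Continuous Dual Parametrization of Regular Quadratic Semi-infinite Programming Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dual parametrization replaces the dual of a strictly convex quadratic semi-infinite programming (SIP) problem in $n$ variables by a finite problem in $k$ index points and their multipliers. For each single problem, $k=n$ is known to suffice. We ask how large $k$ must be if a solution of the finite problem is to depend continuously on the data. We consider problems with $C^2$ data on an $s$-dimensional cube which are regular: at the solution, the active constraints have independent normals and attain nondegenerate maxima. If only the objective varies, $n$ points still suffice. If all data vary, $n(n+1)/2$ points suffice, for any $s$ and any number of infinite constraints. For $s\ge n\ge3$ this is optimal within a factor of two. There is then a compact family, in which only the right-hand side varies, that needs at least $(n+1)^2/4-1$ points, even if a sufficiently small error is allowed. For general $s$, the worst case has order $n\min\{n,s\}$.

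**Key words:** Semi-infinite programming; Dual parametrization; Minimum parametrization number; Continuous selection; Stiefel manifold

## 1. Introduction

Let $Y=[0,1]^s$. We study the SIP problem

PROBLEM (P).

$$\min\ f(x)=\tfrac12x^TQx+p^Tx\quad\text{s.t.}\quad A(y)x-b(y)\le0\ \text{ for } y\in Y,$$

where $x\in R^n$, $Q$ is symmetric positive definite, and $A:Y\to R^{m\times n}$ and $b:Y\to R^m$ are of class $C^2$. Its parametrized dual [7, 8] is

PROBLEM (P$'_k$).

$$\min_{x,\lambda,\tau}\ \Phi=\tfrac12x^TQx+\sum_{c=1}^kb(y_c)^T\lambda_c\quad\text{s.t.}\quad Qx+p+\sum_{c=1}^kA(y_c)^T\lambda_c=0,$$

where $\lambda=(\lambda_1,\dots,\lambda_k)$, $0\le\lambda_c\in R^m$, and $\tau=(y_1,\dots,y_k)\in Y^k$.

Under the Slater condition, a global solution of (P$'_k$) yields the solution of (P) once $k$ reaches the minimum parametrization number $k^*$. Ito, Liu and Teo [7] proved $k^*\le n$ for $m=1$, and Liu and Teo [8] extended this to every $m$. The algorithm of [8] ends with a local search in (P$'_k$), which needs a good starting point.

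When a whole family of problems is to be solved, one would like to store or fit a single continuous rule that maps the data to $(x,\lambda,\tau)$. How many index points does such a rule need? Near a regular problem, the local reduction method [5] provides one point for each active constraint. These local rules need not fit together. For instance, three active indices may rotate on a circle, so that after a third of a turn the problem is the same but the indices have been permuted. Spare index points with zero multipliers can repair this, and the question is how many are required. We know of no earlier treatment of it for SIP problems.

For regular problems, the answer depends on which data vary. Varying the objective costs nothing: $k=n$ suffices. If the constraints also depend on $d$ parameters in a Lipschitz way, $k=n+d$ suffices, and this is exact for a range of $d$ of order $n\min\{n,s\}$ when $s\ge2$ and $n\ge3$. The growth then stops, since $k=n(n+1)/2$ suffices for all regular problems together. For $s\ge n\ge3$, variation of $b$ alone can force $k\ge(n+1)^2/4-1$.

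Several tools come from topology. Smale [10] and Vassiliev [11] studied the obstruction to ordering a finite set continuously, measured by the Schwarz genus; see [12] for its recent determination for points in Euclidean space. Our count of lexicographic ties is the codimension in the Fox–Neuwirth stratification [3, 4]. Covers by sets on which a map is injective are studied in [6]. The idea of bounding their size through the dimension of a complex of Babson and Kozlov [1] is taken from Martinez-Figueroa [9]. The closest result on frames is that of Blagojević and Karasev [2], who found the genus of a Stiefel manifold under signed permutations. It does not apply here, because relabelling constraints cannot change the sign of a normal. Two further features of our setting are that constraints enter and leave the active set, and that the active normals are independent. The second is responsible for a bound that does not depend on $s$.

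Section 2 reduces the question to a covering problem. Section 3 gives the upper bounds, and Section 4 gives lower bounds and examples.

## 2. Continuous dual parametrization

We identify a problem with its data $\theta=(Q,p,A,b)$ and use the $C^2$ norm for the constraint data $\kappa=(A,b)$. The solution of a feasible problem is denoted by $x(\theta)$.

It is convenient to place the $m$ rows side by side. Let
$$J=\bigcup_{r=1}^m(Y+2re_1)\subset R^s.$$
The point $z=y+2re_1$ stands for row $r=r(z)$ at the index $y=y(z)$. We write this constraint as $g(z,x)=a(z)^Tx-b(z)\le0$, and set
$$I(\theta)=\{z\in J: g(z,x(\theta))=0\}.$$

A feasible problem is called *regular* if it satisfies the following assumption, which is customary in local reduction methods.

ASSUMPTION 1.

(a) The vectors $a(z)$, $z\in I(\theta)$, are linearly independent.

(b) At each $z\in I(\theta)$, the Hessian of $g(\cdot,x(\theta))$ is negative definite on the span of those coordinate directions in which its first derivative vanishes.

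The multipliers need not be positive. By (a), $|I(\theta)|\le n$. Also, if $a(z)^Tu=-1$ on $I(\theta)$, then $x(\theta)+tu$ is a Slater point for small $t>0$. The KKT conditions [8, Lemma 2.1] therefore give unique numbers $\mu(\theta,z)\ge0$ with
$$Qx(\theta)+p+\sum_{z\in I(\theta)}\mu(\theta,z)a(z)=0.\tag{1}$$

If $(x,\lambda,\tau)$ is feasible for (P$'_k$) and $x'$ satisfies the constraints at $y_1,\dots,y_k$, then
$$f(x')\ge\tfrac12x'^TQx'-x^TQx'-\sum_cb(y_c)^T\lambda_c\ge-\Phi(x,\lambda,\tau).\tag{2}$$
In particular, a feasible point with $\Phi=-f(x(\theta))$ is a global solution.

A *continuous $k$-parametrization* of a set $\mathcal R$ of problems is a continuous map that assigns to each $\theta\in\mathcal R$ a feasible point of (P$'_k$) with $\Phi=-f(x(\theta))$. If we require only $\Phi\le-f(x(\theta))+\varepsilon$, we call the map *$\varepsilon$-optimal*. Let $K(n,s)$ be the least $k$ such that, for every $m$, the set of all regular problems has a continuous $k$-parametrization.

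The first lemma is the standard local reduction, in the form needed below.

LEMMA 2.1. *Let $\bar\theta$ be regular, with constraint data $\bar\kappa$, solution $\bar x$ and active set $\{z_1,\dots,z_j\}$. Then $x(\cdot)$ is continuous at $\bar\theta$. There are disjoint compact neighbourhoods $N_i$ of $z_i$ in $J$ such that the following hold for $(\kappa,x)$ near $(\bar\kappa,\bar x)$.*

*(a) We have $g(\cdot,x)<0$ outside $\bigcup_i N_i$. On $N_i$, the function $g(\cdot,x)$ has a unique maximizer $\eta_i(\kappa,x)$, and $\eta_i$ is Lipschitz.*

*(b) The maximum value $\gamma_i(\kappa,x)$ is Lipschitz. It is differentiable in $x$, with gradient $a(\eta_i(\kappa,x))$.*

*Proof.* Let $\hat x$ be a Slater point and let $\theta\to\bar\theta$. For each $t\in(0,1)$, the point $(1-t)\bar x+t\hat x$ is eventually feasible. Hence $x(\theta)$ stays bounded, and its limit points are feasible and optimal for $\bar\theta$. Thus $x(\theta)\to\bar x$.

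Take for $N_i$ a small box. The first claim in (a) follows by compactness. If a partial derivative of $g(\cdot,\bar x)$ is nonzero at $z_i$, then that coordinate of $z_i$ is at a bound and the derivative points outward. Its sign persists under perturbation. So all maximizers lie in the face of $N_i$ on which these coordinates are fixed.

On that face the functions $g(\cdot,x)$ are uniformly strongly concave, by Assumption 1(b). The maximizer is therefore unique. Adding the first order conditions for two such functions $g,g'$ gives $\|\eta_i-\eta_i'\|\le C\sup\|\nabla g-\nabla g'\|$. This proves (a), and (b) follows from Danskin's theorem. □

For $\theta$ near $\bar\theta$, write $\eta_i(\theta)=\eta_i(\kappa,x(\theta))$. Then
$$I(\theta)\subset\{\eta_1(\theta),\dots,\eta_j(\theta)\}.\tag{3}$$
Let $\mu_i(\theta)$ be the multiplier of $\eta_i(\theta)$, taken as zero if this index is inactive. The vectors $a(\eta_i(\theta))$ are continuous and independent, so (1) shows that $\mu_i$ is continuous.

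For a set $\mathcal R$ of regular problems, define
$$E=\{(\theta,z):\theta\in\mathcal R,\ z\in I(\theta)\}.$$
This is a closed subset of $\mathcal R\times J$. For $F\subset E$, write $F_\theta=\{z:(\theta,z)\in F\}$. We call $F$ *single-valued* if $|F_\theta|\le1$ for all $\theta$.

LEMMA 2.2. *If $E$ is covered by $k$ relatively open single-valued sets, then $\mathcal R$ has a continuous $k$-parametrization.*

*Proof.* Take a partition of unity $\phi_1,\dots,\phi_k$ on the metric space $E$ whose closed supports $C_c$ lie in the given sets. Since $J$ is compact, the projection to $\mathcal R$ is a closed map. It therefore maps $C_c$ homeomorphically onto a closed subset of $\mathcal R$.

On this subset, let $y_c(\theta)=y(z)$, where $(\theta,z)\in C_c$. By Tietze's theorem, $y_c$ extends to a continuous map $\mathcal R\to Y$. Put
$$\lambda_c(\theta)=\sum_{z\in I(\theta)}\phi_c(\theta,z)\,\mu(\theta,z)\,e_{r(z)}.$$
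At most one term is nonzero, and for that term $y(z)=y_c(\theta)$. Extend $\phi_c$ continuously to $\mathcal R\times J$. Locally we then have $\lambda_c=\sum_i\phi_c(\theta,\eta_i(\theta))\mu_i(\theta)e_{r(z_i)}$, so $\lambda_c$ is continuous.

By (1), $(x(\theta),\lambda,\tau)$ is feasible for (P$'_k$). With $x=x(\theta)$, its value is
$$\tfrac12x^TQx+\sum_z\mu(\theta,z)a(z)^Tx=-f(x).\qquad\square$$

## 3. Upper bounds

Let $\pi_l$ be the projection of $R^N$ onto its first $l$ coordinates. For a finite set $S\subset R^N$, define
$$\rho(S)=|S|+\sum_{l=1}^{N-1}\bigl(|S|-|\pi_lS|\bigr).$$
Removing a point from $S$ increases none of the terms in the sum. Hence it lowers $\rho$ by at least one.

LEMMA 3.1. *Let $\psi:E\to R^N$ be continuous, and let $\psi(\theta,\cdot)$ be injective for each $\theta$. If $\rho(\psi(\theta,I(\theta)))\le k$ for all $\theta\in\mathcal R$, then $\mathcal R$ has a continuous $k$-parametrization.*

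*Proof.* For a closed set $F\subset E$, put $\rho_F(\theta)=\rho(\psi(\theta,F_\theta))$. We show by induction on $k$ that, if $\rho_F\le k$ everywhere, then $F$ is covered by $k$ open single-valued subsets of $E$. Lemma 2.2 then applies with $F=E$. If $k=0$, then $F$ is empty. Let $k\ge1$.

Fix $\bar\theta$ and let $\theta$ be close to it. By (3) and the closedness of $F$, each point of $F_\theta$ has the form $\eta_i(\theta)$ with $z_i\in F_{\bar\theta}$. Strict inequalities between coordinates of the vectors $\psi(\bar\theta,z_i)$ persist at $\theta$. Thus, in passing from $\bar\theta$ to $\theta$, points may be lost and ties may be broken, but no new tie arises. It follows that
$$\rho_F(\theta)\le\rho_F(\bar\theta).$$
Equality holds only if no point is lost and, for every $l$, the partition of the points according to their first $l$ coordinates is unchanged. In that case their lexicographic order is also unchanged.

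Consequently $Z=\{\theta:\rho_F(\theta)=k\}$ is closed. Moreover, the point $\sigma(\theta)\in F_\theta$ with the lexicographically largest value of $\psi$ depends continuously on $\theta\in Z$. Extend $\sigma$ to a continuous map $\mathcal R\to R^s$.

By Lemma 2.1, the distances between distinct points of $I(\theta)$ are locally bounded away from zero. A partition of unity gives a continuous function $\delta>0$ on $\mathcal R$ such that all these distances exceed $2\delta(\theta)$. The set
$$O=\{(\theta,z)\in E:\|z-\sigma(\theta)\|<\delta(\theta)\}$$
is open and single-valued, and it contains a point of $F$ over every $\theta\in Z$. Hence the closed set $F\setminus O$ satisfies $\rho_{F\setminus O}\le k-1$, and the induction hypothesis applies. □

THEOREM 3.1. *Let $1\le j\le n$. The set of all regular problems with at most $j$ active constraints has a continuous $k$-parametrization with*
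$$k=j+(j-1)(n-j/2).\tag{4}$$
*In particular, $K(n,s)\le n(n+1)/2$ for every $s$.*

*Proof.* Take $\psi(\theta,z)=a(z)\in R^n$. Let $S$ consist of $j$ independent vectors. The kernel of $\pi_l$ has dimension $n-l$, so $\pi_lS$ has rank at least $j-(n-l)$. Therefore
$$\rho(S)\le j+\sum_{l=1}^{n-1}\min\{j-1,\,n-l\}=j+(j-1)(n-j/2).$$
The right-hand side increases with $j\le n$ and equals $n(n+1)/2$ at $j=n$. Now apply Lemma 3.1. □

For comparison, the choice $\psi(\theta,z)=z$ ignores the normals and gives the usual Fox–Neuwirth count,
$$K(n,s)\le n+(s-1)(n-1).\tag{5}$$

We next allow the objective to vary freely but restrict the constraints. A set of constraint data is called *$d$-parametric* if it is covered by countably many Lipschitz images of subsets of $R^d$. A single pair $(A,b)$ is $0$-parametric.

THEOREM 3.2. *Let $\mathcal C$ be a $d$-parametric set of constraint data. The set of all regular problems with $(A,b)\in\mathcal C$ and arbitrary $(Q,p)$ has a continuous $(n+d)$-parametrization. In particular, $n$ index points suffice when the constraints are fixed.*

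*Proof.* For $1\le j\le n$, let $\mathcal V_j$ be the set of ordered $j$-tuples of active normals of those problems under consideration that have exactly $j$ active constraints. We first show that $\mathcal V_j$ is covered by countably many Lipschitz images of subsets of $R^{n+d-j}$.

It suffices to treat a single Lipschitz map $\xi\mapsto\kappa(\xi)$ defined on a subset of $R^d$. Let $M\subset R^{d+n}$ consist of the pairs $(\xi,x(\theta))$, where $\theta$ is regular, has constraint data $\kappa(\xi)$, and has exactly $j$ active constraints. Near a point of $M$, Lemma 2.1 shows that all points of $M$ satisfy
$$\gamma_i(\kappa(\xi),x)=0,\qquad i=1,\dots,j.$$
The Jacobian of $\gamma=(\gamma_1,\dots,\gamma_j)$ with respect to $x$ is continuous and has rank $j$. So we can split $x=(x',x'')$, with $x''\in R^j$, in such a way that locally
$$\|\gamma(\kappa(\xi),x',x'')-\gamma(\kappa(\xi),x',\tilde x'')\|\ge c_0\|x''-\tilde x''\|$$
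for some $c_0>0$. Since $\gamma$ is Lipschitz, $x''$ is a Lipschitz function of $(\xi,x')$ on this part of $M$. So are the normals $a(\eta_i)$. Countably many such neighbourhoods cover $M$, which proves the claim.

Now let $\mathcal P=(\mathcal P_1,\dots,\mathcal P_{n-1})$ be a sequence of partitions of $\{1,\dots,j\}$, and put $D(\mathcal P)=\sum_l(j-|\mathcal P_l|)$. For an independent tuple $v=(v_1,\dots,v_j)$, let $L(v,\mathcal P)$ be the space of $n\times n$ matrices $W$ such that, for each $l<n$, the number $(Wv_i)_l$ is constant as $i$ ranges over any class of $\mathcal P_l$.

By independence, $L(v,\mathcal P)$ has codimension exactly $D(\mathcal P)$, and locally it has a basis depending smoothly on $v$. Hence the union of these spaces over $v\in\mathcal V_j$ is covered by countably many Lipschitz images of subsets of a Euclidean space of dimension
$$(n+d-j)+(n^2-D(\mathcal P)).$$
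If $D(\mathcal P)>n+d-j$, this union has measure zero in $R^{n\times n}$.

Choose an invertible $W$ outside all these null sets, and take $\psi(\theta,z)=Wa(z)$. Suppose $\theta$ has active normals $v_1,\dots,v_j$. Let $\mathcal P_l$ group the vectors $Wv_i$ according to their first $l$ coordinates. Then $W\in L(v,\mathcal P)$, so
$$\rho(\{Wv_1,\dots,Wv_j\})=j+D(\mathcal P)\le n+d.$$
Lemma 3.1 completes the proof. □

For fixed constraints, regularity can be dropped if a tolerance is allowed.

COROLLARY 3.1. *Fix $A$ and $b$ satisfying the Slater condition, and let $(Q,p)$ range over a compact set of objectives with $Q$ positive definite. For every $\varepsilon>0$, this family has an $\varepsilon$-optimal continuous $n$-parametrization.*

*Proof.* Take a finite $\delta$-net $J_0$ of $J$. Choose numbers $\tilde b(z)\in[b(z),b(z)+\delta]$, $z\in J_0$, such that no subsystem of the equations $a(z)^Tx=\tilde b(z)$ with dependent normals is solvable. This excludes only finitely many proper subspaces.

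The finite problem with constraints $a(z)^Tx\le\tilde b(z)$, $z\in J_0$, then satisfies Assumption 1(a) for every objective. The preceding proofs apply to it, with constant functions $\eta_i$. They give a continuous triple $(\tilde x,\lambda,\tau)$ with $n$ index points, where $\tilde x$ solves the finite problem. This triple is feasible for (P$'_n$), whose constraints do not involve $b$. Since $b\le\tilde b$, it has $\Phi\le-f(\tilde x)$.

We have $f(\tilde x)\le f(x(\theta))$, so $\tilde x$ is bounded uniformly in the objective and in $\delta$. Hence $\tilde x$ violates the constraints of (P) by $O(\delta)$. Moving it a distance $O(\delta)$ towards a Slater point makes it feasible. Thus $f(\tilde x)\ge f(x(\theta))-O(\delta)$ uniformly, and it remains to take $\delta$ small. □

## 4. Lower bounds and examples

In this section $m=1$, and we identify $J$ with $Y$. Fix a smooth function $A$, a compact space $X$, and continuous maps $\eta_1,\dots,\eta_j$ from $X$ to the interior of $Y$. Suppose that the vectors $v_i(\xi)=A(\eta_i(\xi))^T$ are independent for every $\xi\in X$. Define the problem $\theta(\xi)$ by
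$$Q=I,\qquad p=-\sum_{i=1}^jv_i(\xi),\qquad b(y)=\prod_{i=1}^j\|y-\eta_i(\xi)\|^2.\tag{6}$$
Its solution is $x=0$, its active indices are the $\eta_i$, and all multipliers equal one. The Hessian of $b$ at each $\eta_i$ is a positive multiple of the identity. So the problem is regular and has $k^*=j$.

Suppose also that a subgroup $G$ of the symmetric group $S_j$ acts on $X$, with
$$\eta_{\sigma(i)}(\sigma\xi)=\eta_i(\xi)\qquad(\sigma\in G).$$
Then the action is free and $\theta(\sigma\xi)=\theta(\xi)$. We assume that $X/G$ is a finite polyhedron. Cohomology is taken with coefficients in $\mathbb F_3$. A class in $H^*(X/G)$ is called *characteristic* if it is pulled back from $BG$ by the classifying map of the covering $X\to X/G$.

LEMMA 4.1. *Suppose $X/G$ has a nonzero characteristic class of degree $d$. There is $\varepsilon>0$ such that every $\varepsilon$-optimal continuous $k$-parametrization of the family (6) has $k\ge j+d$.*

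*Proof.* Choose $\delta>0$ such that the points $\eta_i(\xi)$ are always at least $2\delta$ apart. We first show that a nearly optimal $\tau$ must come within $\delta$ of each of them.

Fix $i$. Let $u(\xi)$ be the solution of least norm of
$$v_i^Tu=j,\qquad v_l^Tu=-1\quad(l\ne i).$$
It is continuous in $\xi$, and $p^Tu=-1$. Consider the compact set of pairs $(\xi,y)$ with $\|y-\eta_i(\xi)\|\ge\delta$ and $A(y)u(\xi)\ge0$. It contains no zero of $b$, so $b$ has a positive lower bound on it.

Hence there is $t_0>0$, independent of $\xi$ and $i$, such that $t_0u$ satisfies every constraint with $\|y-\eta_i\|\ge\delta$ and $f(t_0u)\le-t_0/2$. If all points of $\tau$ are at distance at least $\delta$ from $\eta_i$, then (2) gives $\Phi\ge t_0/2$. The optimal value of (P) is zero, so we may take $\varepsilon=t_0/4$.

Given an $\varepsilon$-optimal continuous $k$-parametrization, we can now define
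$$h_{ic}(\xi)=\frac{(\delta-\|y_c-\eta_i\|)_+}{\sum_{c'=1}^k(\delta-\|y_{c'}-\eta_i\|)_+}.$$
The matrix $h(\xi)$ belongs to the set $H$ of nonnegative $j\times k$ matrices with unit row sums and at most one nonzero entry in each column.

The set $H$ is the complex $\operatorname{Hom}(K_j,K_k)$ of [1]. Its cells are products of $j$ simplices on disjoint sets of columns, so $\dim H\le k-j$. The group $G$ acts freely on $H$ by permuting rows. The map $h:X\to H$ is equivariant, because $\tau$ depends only on the problem. Thus the classifying map of $X\to X/G$ factors, up to homotopy, through $H/G$. All characteristic classes of degree greater than $k-j$ therefore vanish, and $d\le k-j$. □

Let $2\le2t\le q$. Denote by $V(t,q)$ the manifold of orthonormal frames $(u_1,u_1',\dots,u_t,u_t')$ in $R^q$. If $q=2t$, we keep only the positively oriented frames. Its dimension is $t(2q-2t-1)$. The torus $T=SO(2)^t$ acts freely on it by rotating each pair $(u_h,u_h')$. Let $\Gamma=(\mathbb Z/3)^t\subset T$.

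LEMMA 4.2. *On $V(t,q)/\Gamma$ there are characteristic classes $\alpha_h$ of degree one and $\chi_h$ of degree two, $h=1,\dots,t$, such that*
$$\alpha_1\cdots\alpha_t\prod_{h=1}^t\chi_h^{\,q-2h}\ne0.\tag{7}$$
*This product has degree $\dim V(t,q)$.*

*Proof.* The quotient $M_t=V(t,q)/T$ consists of $t$-tuples of mutually orthogonal oriented planes. Let $\chi_h$ be the Euler class of the $h$-th plane. Forgetting the planes one at a time gives a tower of bundles
$$M_t\to M_{t-1}\to\dots\to M_0=\text{point}.$$

If $q>2h$, the fibre of $M_h\to M_{h-1}$ is the manifold of oriented planes in $R^{q-2h+2}$. The map $(u,u')\mapsto[u+\sqrt{-1}\,u']$ identifies it with a smooth complex quadric of complex dimension $q-2h$. On this quadric, $\chi_h$ is the hyperplane class up to sign. Hence $\chi_h^{q-2h}$ takes the value $\pm2$ on the fibre. If $q=2h$, the fibre is a point.

All these spaces are simply connected, so the bundles are orientable. Successive integration over the fibres shows that $\prod_h\chi_h^{q-2h}$ takes the value $\pm2^t$ or $\pm2^{t-1}$ on $M_t$. This is nonzero modulo 3.

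Next, $V(t,q)/\Gamma\to M_t$ is a principal bundle whose fibre is the torus $T/\Gamma$. The pullback of $\chi_h$ is the Euler class of the plane bundle associated with the $h$-th rotation representation of $\Gamma$. It is therefore characteristic.

Let $\alpha_h$ be the characteristic class defined by the $h$-th coordinate homomorphism $\Gamma\to\mathbb F_3$. Over a fibre, the covering restricts to $T\to T/\Gamma$. So the $\alpha_h$ restrict to a basis of $H^1(T/\Gamma)$, and their product is nonzero on the fibre. One more integration over the fibre proves (7). □

THEOREM 4.1. *Let $\beta,t\ge1$ and $q$ be integers with $2t\le q\le s$ and $w=n-\beta(q+t)\ge0$. Put*
$$j=3\beta t+w,\qquad D=\beta t(2q-2t-1).$$
*For each integer $0\le d\le D$ there are a compact family of regular problems and a number $\varepsilon>0$ with the following properties.*

*(a) The family has $m=1$, $Q=I$, a fixed $p$ and a fixed smooth $A$. Only the polynomial $b$ varies, and it ranges over a $d$-parametric set.*

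*(b) Every problem in the family has exactly $j$ active constraints, and $k^*=j$.*

*(c) Every $\varepsilon$-optimal continuous $k$-parametrization of the family has $k\ge j+d$.*

*Proof.* Write $R^n$ as the orthogonal sum of $\beta$ blocks $R^t\oplus R^q$ and one copy of $R^w$. Let $e_{\nu h}$ be the $h$-th unit vector of $R^t$ in block $\nu$. In the interior of $Y$, choose disjoint closed balls of a common radius $r_0$ with centres $o_{\nu h}$, where $1\le\nu\le\beta$ and $1\le h\le t$. Choose also $w$ further interior points outside these balls.

On the ball with centre $o_{\nu h}$, set
$$A(y)^T=e_{\nu h}+\pi_q\bigl((y-o_{\nu h})/r_0\bigr),$$
with the second term placed in the space $R^q$ of block $\nu$. At the $w$ further points, let $A^T$ take as values the unit vectors of $R^w$. Extend $A$ smoothly to $Y$.

Let $X=V(t,q)^\beta$ and $G=\Gamma^\beta$. From the $h$-th pair $(u_h,u_h')$ of the $\nu$-th frame, form
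$$\omega_{\nu hl}=\cos(2\pi l/3)\,u_h+\sin(2\pi l/3)\,u_h',\qquad l=0,1,2.$$
Regard $R^q$ as a coordinate subspace of $R^s$. As the maps $\eta_i$, take the $3\beta t$ points $o_{\nu h}+r_0\omega_{\nu hl}$ and the $w$ fixed points. Each factor $\mathbb Z/3$ of $G$ permutes one triple cyclically.

The normals of a triple are $e_{\nu h}+\omega_{\nu hl}$. They span the three-dimensional space generated by $e_{\nu h}$, $u_h$ and $u_h'$. These spaces are orthogonal to one another and to $R^w$, so all $j$ normals are independent. The normals of a triple add up to $3e_{\nu h}$. Hence $p$ in (6) is constant.

By Lemma 4.2 and the Künneth formula, $X/G$ carries a nonzero product of characteristic classes of total degree $D$. Its factors have degree one or two, and at least one has degree one. Some subproduct therefore has degree $d$, and it is nonzero.

Take a smooth triangulation of the closed manifold $X/G$, and restrict the family (6) to its $d$-skeleton. The data are Lipschitz on each simplex, so this subfamily is $d$-parametric. Restriction to the $d$-skeleton is injective on $H^d$. Lemma 4.1, applied to the preimage of the skeleton in $X$, gives (c). □

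COROLLARY 4.1.

*(a) If $s\ge n\ge3$, then*
$$\frac{(n+1)^2}{4}-1\le K(n,s)\le\frac{n(n+1)}2 .$$

*(b) For all $n$ and $s$,*
$$\tfrac19\,n\min\{n,s\}\le K(n,s)\le n\min\{n,s\}.$$
*Moreover, $K(n,1)=n$.*

*(c) Let $s\ge2$, $n\ge3$ and $t=\min\{\lfloor s/2\rfloor,\lfloor n/3\rfloor\}$. The number $n+d$ in Theorem 3.2 cannot be lowered for any*
$$0\le d\le\lfloor n/(3t)\rfloor\,t(2t-1).$$

*(d) If $n\ge3$ and $s\ge n-1$, the least $k$ that serves all regular problems with at most three active constraints lies between $2n-2$ and $2n$.*

*Proof.* The upper bounds follow from Theorem 3.1 and (5).

For (a), take $\beta=1$, $t=\lfloor(n+2)/4\rfloor$, $q=n-t$ and $d=D$. We have $3t\le n$ and $|2t-(n+1)/2|\le1$, so
$$j+D=2t(n+1-2t)\ge\frac{(n+1)^2}4-1.$$
The same choice with $t=1$ gives $j=3$ and $j+D=2n-2$, which proves (d).

For (c), take $q=2t$ and $\beta=\lfloor n/(3t)\rfloor$. Then $j=n$ and $D=\beta t(2t-1)$. Since $\beta t\ge n/6$, this also gives
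$$K(n,s)\ge n(2t+5)/6\ge n\min\{n,s\}/9 .$$
Finally, a single problem of the form (6) with $j=n$ shows that $K(n,s)\ge n$ in all cases. This settles (b) when $s=1$ or $n\le2$. □

EXAMPLE 1. The bound $n(n+1)/2$ is attained for $n=3$ and $s\ge3$. Let $o$ be the centre of $Y$ and set $A(y)^T=4\pi_3(y-o)$. For $(u,u')\in V(1,3)$, take
$$\eta_l=o+\tfrac14\bigl(u\times u'+\cos(2\pi l/3)\,u+\sin(2\pi l/3)\,u'\bigr),\qquad l=0,1,2.$$
The three normals are independent. The cross product is invariant under rotation of the pair, so $\mathbb Z/3$ permutes the $\eta_l$ cyclically. Lemma 4.2 gives a nonzero characteristic class of degree three, and Lemma 4.1 gives $k\ge6$. Thus
$$K(3,s)=6\qquad(s\ge3).$$

Three is the smallest dimension in which continuity has a cost. Indeed, $K(1,s)=1$ by Theorem 3.1. For $n=2$, repeat the proof of Lemma 3.1 with $|F_\theta|$ in place of $\rho_F$. From a pair of indices, select the one whose normal comes first in a positively oriented basis. This gives $K(2,s)=2$.

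EXAMPLE 2. Assumption 1(a) cannot be omitted from Theorem 3.1. Let $n=m=s=1$, and minimize $x^2/2$ subject to $x\ge\varphi(y)$. Suppose that the smooth function $\varphi$ has a positive maximum, attained at exactly $N$ nondegenerate interior points. An arbitrarily small perturbation makes any chosen one of them the only active index, and $\tau$ must then contain it. A parametrization that is continuous at $\varphi$ must therefore contain all $N$ points, and $N$ is arbitrary.

## 5. Comments

For regular problems, the bound $k^*\le n$ of [7, 8] survives the requirement of continuity when the constraints are fixed or the index set is an interval. When the right-hand side varies and $s\ge n$, the worst-case number of index points is quadratic in $n$. The number $m$ of infinite constraints does not enter any of the upper bounds.

The lower bounds also apply to continuous rules that only supply starting points for a local search, provided these points are feasible and within the tolerance $\varepsilon$ of Theorem 4.1. That tolerance depends on the family. The upper bounds are existence results and give no estimate for the modulus of continuity.

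We have not determined the exact value of $K(n,s)$ for $s\ge n\ge4$. In particular, the leading constant of $K(n,n)/n^2$ is only shown to lie between $1/4$ and $1/2$.

## References

[1] Babson, E. and Kozlov, D.N. (2006), Complexes of graph homomorphisms, *Israel Journal of Mathematics* 152, 285–312.

[2] Blagojević, P. and Karasev, R. (2012), The Schwarz genus of the Stiefel manifold and counting geometric configurations, arXiv:1211.5003.

[3] Blagojević, P.V.M. and Ziegler, G.M. (2014), Convex equipartitions via equivariant obstruction theory, *Israel Journal of Mathematics* 200, 49–77.

[4] Fox, R. and Neuwirth, L. (1962), The braid groups, *Mathematica Scandinavica* 10, 119–126.

[5] Hettich, R. and Kortanek, K.O. (1993), Semi-infinite programming: theory, methods, and applications, *SIAM Review* 35, 380–429.

[6] Ipanaque Zapata, C.A. and Rabanal, R. (2024), The injective category number on continuous maps, arXiv:2405.04317.

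[7] Ito, S., Liu, Y. and Teo, K.L. (2000), A dual parametrization method for convex semi-infinite programming, *Annals of Operations Research* 98, 189–213.

[8] Liu, Y. and Teo, K.L. (2002), An adaptive dual parametrization algorithm for quadratic semi-infinite programming problems, *Journal of Global Optimization* 24, 205–217.

[9] Martinez-Figueroa, F. (2021), Generalized Borsuk graphs, arXiv:2110.06453.

[10] Smale, S. (1987), On the topology of algorithms, I, *Journal of Complexity* 3, 81–89.

[11] Vassiliev, V.A. (1988), Braid group cohomologies and algorithm complexity, *Functional Analysis and Its Applications* 22, 182–190.

[12] The Vassiliev–Karasev lower bound for the Schwarz genus of configuration spaces is sharp (2026), arXiv:2612.29248.
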